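# A Data-Rate Theorem for Decentralized Network Utility Maximization with Generic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how fast a quadratic network utility maximization problem with $M$ agents and $N<M$ linear equality constraints can be solved over a connected constraint graph. Agents and constraint nodes broadcast only to their neighbors, using $R_Q$ bits per step in total. Every protocol is allowed, local computation is unrestricted, and speed is measured by the asymptotic exponent of the mean square error.

Suppose that each constraint contains an agent that appears in no other constraint. Then, for every constraint matrix and almost every choice of curvatures, the optimal exponent is exactly $-2R_Q/(M+N)$. It does not depend on the condition number or on the topology. Without this assumption, the same value is attained within a factor $3/2$ for almost all curvatures and nonzero constraint entries, and this factor is sharp. For all coefficients, the loss is at most of the order of the maximum degree times $\log(M+N)$.

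The achievability results for generic coefficients extend, after a finite start-up, to private coefficients and to smooth strictly concave utilities whose curvatures at the optimum are generic. The proof runs a primal-dual recursion exactly on the coefficients of a polynomial, so the recursion need not be a contraction.

## I. INTRODUCTION

In network utility maximization (NUM) [1], agents with private utility functions share resources by exchanging demands and prices with the nodes that manage those resources. Over digital links, each message has finitely many bits. A basic question is then how many bits must be sent for each additional bit of accuracy.

Nekouei, Nair and Alpcan [2] studied this question for the quantized primal-dual algorithm. For quadratic utilities with curvatures $a_i$ and limiting step size $\mu^*$, they used entropy power to prove

$$\liminf_{k\to\infty}\frac1k\log \mathsf E\|\epsilon_k\|_2^2\ \ge\ \frac{2}{M+N}\Big(\sum_{i=1}^M\log(1+\mu^*a_i)-R_Q\Big),\tag{1}$$

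where $\epsilon_k$ is the error at time $k$. With Evans, they extended the bound to networks in which each constraint has its own node and broadcasts reach only neighbors [3].

The rate term in (1) charges each variable one transmitted bit per bit of accuracy. Iterative algorithms can be far more expensive, because each bit of accuracy takes a number of iterations that grows with the condition number. One can avoid iterating by relaying all data to all vertices, but this costs a factor $M+N$. It is thus natural to suspect that local communication prevents the rate term from being attained. This paper shows that, for generic coefficients, the loss is at most a factor $3/2$, and under a standard condition there is none.

### Literature Survey

Quantized gradient methods for NUM were analyzed in [4]. Linear convergence at finite data rates is known for network linear equations [5], for primal-dual methods [6], and for general linearly convergent distributed algorithms [7]. The guaranteed exponents depend on spectral properties of the problem or the graph. Lin, Kostina and Hassibi [8] found the asymptotically exact trade-off for a class of single-worker gradient methods. Ghadiri *et al.* [9] used preconditioned refinement to reduce the bit cost of regression with a central coordinator. Lower bounds that grow with the condition number are known for decentralized first-order methods [10], [11]. They concern restricted algorithms on worst-case instances, not the high-accuracy limit on a fixed finite problem.

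The proofs below draw on several earlier ideas.

- Solving a linear system one coefficient at a time is the principle of Dixon's lifting [12].
- The network code in [13] uses linear solvers in which multiplication by a generator of a field extension is replaced by a shift, at the price of an error of small rank. That device suggested the recursion in Section III-A.
- Sets of polynomials that are almost invariant under given multipliers come from interference alignment [14]–[16].
- Lemma 2 is a finite form of the second-moment argument behind Marstrand's projection theorem.
- Theorem 3 uses Räcke's decomposition trees [17]. Tree embeddings were applied to communication complexity in [18].

### Contributions

We use the broadcast network of [3] and optimize over all protocols. The uncertainty is placed in the private data of the problem. In [2], it lies in the initial iterate, which the update rule contracts. That contraction produces the curvature term in (1), so the term has no counterpart here.

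The main result is Theorem 2. It constructs protocols whose cost per bit of accuracy approaches one bit at each vertex, except at no more than $N$ agents, where it approaches two. The construction needs only one scalar parameter of the instance to be generic.

Together with the converse in Theorem 1, this determines the optimal exponent for almost all curvatures whenever each constraint has an agent of its own. It determines the exponent within a factor $3/2$ for almost all coefficients on any other connected graph. Theorem 3 gives a weaker bound for all coefficients. Theorem 4 treats private coefficients and non-quadratic utilities.

All results are asymptotic in time for a fixed network. The block lengths are very large, and no claim of practical efficiency is made.

Section II describes the model, Section III states the results and the scheme, and Section IV gives examples. Section V concludes, and the appendices contain the proofs. Logarithms are to base 2.

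## II. SYSTEM MODEL

Consider the problem

$$\text{maximize}\ \sum_{i=1}^M U_i(x^i)\quad\text{subject to}\quad Ax=b,\tag{2}$$

where $U_i(x)=\frac{a_i}{2}x^2+c_ix$, $a_i<0$, and $A\in\mathbb R^{N\times M}$ has rank $N$, with $1\le N<M$.

The *constraint graph* $\mathcal G$ has $n=M+N$ vertices: one for each agent, and one, called a *node*, for each constraint. Agent $i$ and node $j$ are adjacent when $A_{ji}\ne0$. We assume that $\mathcal G$ is connected.

The optimal primal-dual vector $y^*=(x^*,\lambda^*)$ has one entry per vertex. It is the unique solution of

$$Ky=f,\qquad K=\begin{bmatrix}\operatorname{diag}(a)&-A^\top\\-A&0\end{bmatrix},\qquad f=-\begin{bmatrix}c\\ b\end{bmatrix}.\tag{3}$$

We call $(a,A)$ the *coefficients* and $f$ the *data*. The entry $f_v$ is known only to vertex $v$. The entries of $f$ are independent bounded random variables with finite differential entropies. Until Theorem 4, the coefficients are known to all vertices.

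### A. The Structure of the Protocol

Vertex $v$ has a rate $R_v>0$. In step $k$, it broadcasts $\lfloor kR_v\rfloor-\lfloor(k-1)R_v\rfloor$ bits to its neighbors and then estimates $y_v^*$. The bits and the estimate may be arbitrary functions of its private information, the bits it has heard, and a common random seed independent of $f$. Our protocols do not use the seed, but they do use exact real arithmetic locally.

The aggregate rate is $R_Q=\sum_vR_v$. Let $y_k$ be the vector of estimates after step $k$, and let $\epsilon_k=y_k-y^*$.

**Definition 1.** Following [2], the *error decay exponent* (EDE) of a protocol is $\liminf_k\frac1k\log\mathsf E\|\epsilon_k\|_2^2$. The infimum of the EDE over all protocols is written $-2E^*$.

Thus $E^*$ is the largest number of bits of accuracy that can be gained per step.

An agent is *local* if it has exactly one neighbor. The *local traffic condition*, familiar from bandwidth sharing [19], requires every node to have a local agent.

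A *matching* $\pi$ assigns to each node an adjacent agent, with distinct nodes receiving distinct agents. One exists because $A$ has a nonzero $N\times N$ minor. Define

$$w_v=\begin{cases}2,&v\text{ is a matched agent that is not local},\\1,&\text{otherwise},\end{cases}\qquad E_\pi=\min_v\frac{R_v}{w_v}.$$

Under the local traffic condition, we always match each node to a local agent. Then $E_\pi=\min_vR_v$.

## III. CONVERGENCE ANALYSIS

We begin with bounds that hold for every protocol.

**Theorem 1.** For all coefficients:

(i) $E^*\le\min_vR_v\le R_Q/(M+N)$.

(ii) If $\mathcal G$ has no cycle of length four and node $j$ has no local agent, then
$$(\deg(j)+1)\,E^*\le\sum_{i\sim j}R_i .$$

*Proof:* See Appendix I. ∎

To state the main theorem, fix $a$, $A$ and a matching $\pi$. For $\theta\ne0$, obtain $A(\theta)$ from $A$ by multiplying the entries on unmatched edges by $\theta$. For $\sigma>0$, obtain $a(\sigma)$ from $a$ by dividing the curvatures of unmatched agents by $\sigma$.

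**Theorem 2.** Let $a$ have negative entries, let $A$ be any real matrix with graph $\mathcal G$, and let $0<E<E_\pi$.

(i) For all but finitely many $\theta$, the matrix $A(\theta)$ has rank $N$ and the problem with coefficients $(a,A(\theta))$ has $E^*\ge E$.

(ii) If all matched agents are local, then for all but finitely many $\sigma$, the problem with coefficients $(a(\sigma),A)$ has $E^*\ge E$.

The exceptional values are algebraic over the field generated by the entries of $a$ and $A$. Hence $E^*\ge E_\pi$ whenever $\theta$, or $\sigma$, is transcendental over that field.

*Proof:* See Appendix III. ∎

Suppose that the curvatures and the nonzero entries of $A$ are algebraically independent over $\mathbb Q$. Then the instance has the form in (i), with $\theta$ transcendental: take $\theta$ to be one of the unmatched entries. Similarly, (ii) covers every curvature vector that is algebraically independent over the field generated by $A$. Both conditions fail only on a countable union of algebraic hypersurfaces, which is a null set.

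Since $M+N\le\sum_vw_v\le M+2N$, we obtain the following data-rate theorem.

**Corollary 1.**

(i) Under the local traffic condition, for every $A$ and almost every $a$,
$$E^*=\min_vR_v .$$
With the best division of an aggregate rate $R_Q$, the optimal EDE is exactly $-2R_Q/(M+N)$.

(ii) On any connected graph that has a matching, for almost all curvatures and nonzero entries of $A$, the best division of $R_Q$ gives
$$\frac{R_Q}{M+2N}\le E^*\le\frac{R_Q}{M+N}.$$

The ratio of the bounds in (ii) is less than $3/2$, and Section IV shows that $3/2$ is sharp. On graphs without cycles of length four, the local traffic condition is also necessary for attaining $R_Q/(M+N)$. Indeed, if it fails, Theorem 1 gives $R_Q\ge(M+N+1)E^*$.

The next theorem limits what can be lost at exceptional coefficients.

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for all coefficients,
$$E^*\ge c_0\min_v\frac{R_v}{\deg(v)\log n}.$$

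*Proof:* See Appendix IV. ∎

Finally, the coefficients need not be public and the utilities need not be quadratic. Now let agent $i$ know only $U_i$ and column $i$ of $A$. Let node $j$ know only $b_j$ and row $j$ of $A$.

**Theorem 4.** Fix $\mathcal G$, the rates, a matching $\pi$ and $0<E<E_\pi$. There are a relatively closed null set $\mathcal N$ of coefficients and a single protocol with the following property.

Let each $U_i:\mathbb R\to\mathbb R$ be twice continuously differentiable with $U_i''<0$. Let $A$ have graph $\mathcal G$ and rank $N$, and suppose that (2) has a solution $x^*$. If $\big((U_i''(x^{i*}))_i,A\big)\notin\mathcal N$, then
$$\|\epsilon_k\|_2=O(2^{-Ek}),$$
with a constant that depends on the problem.

If all matched agents are local, then for every $A$ the set $\{a:(a,A)\in\mathcal N\}$ is null.

*Proof:* See Appendix V. ∎

### A. An Optimum Achieving Scheme

The scheme has three layers.

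*The outer layer* is iterative refinement. A *$B$-solver* for $K$ is a deterministic protocol of fixed duration, which may start at any time. Each vertex $v$ has an input $r_v\in[-1,1]$. The protocol produces a vector $\Delta$ with
$$\|K\Delta-r\|_\infty\le2^{-B},$$
and each vertex learns the entries of $\Delta$ at itself and at its neighbors. Let $\tau(B)$ be the least duration of a $B$-solver, and put
$$e(K)=\limsup_{B\to\infty}B/\tau(B).$$

For general utilities, write the optimality conditions as $F(y)=0$, where
$$F_i(y)=U_i'(x^i)-\sum_jA_{ji}\lambda^j,\qquad F_j(y)=b_j-\sum_iA_{ji}x^i .$$
In the quadratic case, $F(y)=Ky-f$. Below, $\|\cdot\|_\infty$ applied to a matrix is the maximum absolute row sum.

**Lemma 1.** Let $e(K)>E>0$ and $\kappa=\|K^{-1}\|_\infty$. There are $\delta,C>0$ with the following property. Suppose that a public vector $y^0$ and a public number $\rho>0$ satisfy
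$$\|F(y^0)\|_\infty\le\rho,\qquad \|DF(y)-K\|_\infty\le\delta\ \text{ whenever }\|y-y^0\|_\infty\le4\kappa\rho.\tag{4}$$
Then a protocol that depends only on $K,E,y^0,\rho$ and the rates converges to a zero of $F$, with error at most $C\rho\,2^{-Ek}$ after step $k$.

In the quadratic case, (4) holds with $y^0=0$ and $\rho$ a bound on $\|f\|_\infty$. Therefore
$$E^*\ge e(K).\tag{5}$$

*The middle layer* writes each input $r_v$ in terms of an arbitrary finite set of digits, with almost no redundancy.

**Lemma 2.** Let $\mathcal D\subset\mathbb R$ have $q\ge2$ elements. For an integer $B\ge1$, put $J=\lceil B/\log q\rceil$. There are reals $\gamma_1,\dots,\gamma_J$ and a set $\Omega\subset\mathbb R$ of $O(B^2)$ elements such that every $r\in[-1,1]$ is within $2^{-B}$ of a number
$$\omega+\sum_{l=1}^J\gamma_l\xi_l,\qquad \omega\in\Omega,\quad \xi_l\in\mathcal D .$$
The implied constant depends only on $\mathcal D$.

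*The inner layer* solves (3) exactly when each entry of the right-hand side is a digit. The digits are polynomials $\sum_{t<\ell}\theta^tu_t$ in the generic parameter.

Write the matrix (3) for $(a,A(\theta))$ as $K=K_0+\theta K_1$, where $K_0$ contains the curvatures and the matched entries. Given vectors $u_0,\dots,u_{\ell-1}$, the vertices run the primal-dual recursion
$$K_0z_t=u_t-K_1z_{t-1},\qquad z_{-1}=0,\quad 0\le t<\ell.\tag{6}$$
Multiplying by $\theta^t$ and summing gives
$$K^{-1}\sum_{t<\ell}\theta^tu_t=\sum_{t<\ell}\theta^tz_t-\theta^\ell K^{-1}K_1z_{\ell-1}.\tag{7}$$

The last term of (7) need not be small. However, it is determined by the single vector $z_{\ell-1}$, which can be relayed to every vertex at a cost that is negligible for $\ell\gg n$. Thus (6) never has to converge. Genericity of $\theta$ ensures that the $\ell$ coefficients of a digit carry independent information.

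It remains to transmit the real numbers in (6) exactly. A *linear scheme* gives each vertex $v$ real inputs $u_{v,0},\dots,u_{v,\ell-1}$ and runs for finitely many rounds. In total, vertex $v$ broadcasts at most $\nu_v$ real numbers. Each is a fixed linear combination of its inputs and the numbers heard in earlier rounds.

The scheme *solves* $(K,\theta)$ if $K$ is invertible and, at the end, each vertex can compute the entries of $K^{-1}\sum_t\theta^tu_t$ at itself and at its neighbors.

**Lemma 3.** Consider a linear scheme, and let $0<E<\min_v\ell R_v/\nu_v$. There is a finite set $\Theta\subset\mathbb R$ such that $e(K)>E$ whenever the scheme solves $(K,\theta)$ for some $\theta\notin\Theta$. The elements of $\Theta$ are algebraic over the field generated by the coefficients used to form the broadcasts.

Lemmas 1–3 are proved in Appendix II.

## IV. EXAMPLES

*An ill-conditioned chain.* Consider $N\ge2$ links in series, with $A$ the $0$–$1$ routing matrix. Each link carries one local flow of curvature $-1$. Each pair of consecutive links carries a flow of curvature $-1/\sigma$.

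The dual Hessian is $I+\sigma L$, where $L$ is the signless Laplacian of a path. Its condition number is at least $1+2\sigma$, and the diameter of $\mathcal G$ grows linearly with $N$. Nevertheless, if each vertex broadcasts one bit per step, then $E^*=1$ for every $N$ and every transcendental $\sigma>0$. For a given $E<1$, only finitely many $\sigma$, rational or not, can have $E^*<E$.

*Sharpness of the factor $3/2$.* For $j<N$, let constraint $j$ involve agent $j$ alone. Let constraint $N$ involve all agents. Then $\mathcal G$ is a tree.

Theorem 1(ii) shows that agents $1,\dots,N-1$ each need rate $2E^*$, and Theorem 1(i) shows that every other vertex needs rate $E^*$. Matching node $j$ to agent $j$ gives exactly these weights in Theorem 2. So, for almost all coefficients, the best division of the rate gives
$$E^*=\frac{R_Q}{M+2N-1}.$$
With $M=N+1\to\infty$, the ratio of $R_Q/(M+N)$ to this value tends to $3/2$.

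## V. CONCLUSION

Under the local traffic condition and for almost all curvatures, the rate term of the entropy-power bound (1) is the exact limit of decentralized quadratic NUM. Without that condition, it is correct within a factor $3/2$ for almost all coefficients. In both cases, poor conditioning and long paths can only affect the transient by more than this.

Three questions remain open. We have not shown that any exceptional coefficients actually have $E^*<E_\pi$. We have not found the exact exponent on every graph that violates the local traffic condition. Finally, we do not know how short the transient can be made.

## APPENDIX I: PROOF OF THEOREM 1

Put $m_k=\mathsf E\|\epsilon_k\|_2^2$. Fix a set $\mathcal U$ of vertices, and let $Z$ be the bits that they broadcast up to step $k$. Let $\phi_1,\dots,\phi_p$ be distinct entries of $f$. Let $Y$ consist of the other entries and the seed.

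Suppose that each $\phi_s$ can be estimated from $(Y,Z,\phi_1,\dots,\phi_{s-1})$ with mean square error at most $Cm_k$, where $C$ does not depend on $k$. The chain rule and the entropy-power bound on mean square error [20] give
$$\sum_s\mathsf h[\phi_s]-k\sum_{v\in\mathcal U}R_v\le\sum_s\mathsf h[\phi_s\mid Y,Z,\phi_1,\dots,\phi_{s-1}]\le\frac p2\log(2\pi eCm_k).$$
Hence
$$pE^*\le\sum_{v\in\mathcal U}R_v.\tag{8}$$

We also use the following fact, which follows by induction on the step. If every neighbor of a set $\mathcal W$ lies in $\mathcal W\cup\mathcal U$, then the estimates made in $\mathcal W$ are determined by $Z$, the seed and the data of $\mathcal W$.

(i) Take $\mathcal U=\{v\}$ and $\phi_1=f_v$. There is $u\ne v$ with $(K^{-1})_{uv}\ne0$. Otherwise the $v$th unit vector would be an eigenvector of $K$, which is impossible because $v$ has a neighbor.

The estimate of $y_u^*$ is determined by $(Y,Z)$. Also, $y_u^*$ is $(K^{-1})_{uv}f_v$ plus a function of $Y$. So (8) applies with $p=1$.

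(ii) Let $\mathcal U$ be the set of neighbors of $j$. Take $\phi_1=f_j$, followed by the $f_i$ with $i\in\mathcal U$. The estimates made outside $\mathcal U\cup\{j\}$ are determined by $(Y,Z)$.

Each $i\in\mathcal U$ belongs to another constraint $j'\ne j$. Since there is no cycle of length four, the remaining agents of $j'$ lie outside $\mathcal U$. Solving constraint $j'$ for $x^i$ therefore estimates $x^{i*}$ from $(Y,Z)$. These estimates give an estimate of $b_j=\sum_iA_{ji}x^{i*}$.

Given $b_j$ exactly, together with $Z$ and the seed, we can reproduce the estimate made by node $j$. We then have estimates of all entries of $\lambda^*$. They give estimates of $c_i=\sum_{j'}A_{j'i}\lambda^{j'*}-a_ix^{i*}$ for all $i\in\mathcal U$.

Each estimation error is a fixed linear form in $\epsilon_k$. So (8) applies with $p=\deg(j)+1$. ∎

## APPENDIX II: PROOFS OF LEMMAS 1–3

### Proof of Lemma 1

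Choose $B\ge2$ and a $B$-solver of duration $\tau$ with $(B-1)/\tau>E$. Put
$$\delta=\frac{2^{-B}}{2\kappa},\qquad \rho_m=\rho\,2^{-(B-1)m}.$$

We maintain three properties at stage $m$:

- $\|F(y^m)\|_\infty\le\rho_m$;
- $\|y^m-y^0\|_\infty\le2\kappa\sum_{s<m}\rho_s$;
- each vertex knows $y^m$ at itself and at its neighbors.

Vertex $v$ can then compute $r_v=-F_v(y^m)/\rho_m\in[-1,1]$. The vertices run the solver and set $y^{m+1}=y^m+\rho_m\Delta$. The third property is preserved.

We have $\|\Delta\|_\infty\le\kappa(1+2^{-B})\le2\kappa$, which preserves the second property. Since $\sum_s\rho_s\le2\rho$, the segment from $y^m$ to $y^{m+1}$ lies in the ball of (4). Integrating $DF$ along it gives
$$\|F(y^{m+1})\|_\infty\le\rho_m\|K\Delta-r\|_\infty+\rho_m\delta\|\Delta\|_\infty\le2^{1-B}\rho_m=\rho_{m+1}.$$

Thus $y^m$ converges to a zero of $F$ and is within $4\kappa\rho_m$ of it. After step $k$, the vertices output $y^m$ with $m=\lfloor k/\tau\rfloor$. ∎

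### Proof of Lemma 2

We work in the circle $\mathbb R/\mathbb Z$, and $|S|$ denotes the measure of a subset $S$. Let $1/\Gamma$ be the smallest distance between two elements of $\mathcal D$.

Let $S$ have measure $s>0$, and let $\gamma$ be uniform on $[0,\Gamma]$. For distinct $\xi,\xi'\in\mathcal D$, the variable $\gamma(\xi-\xi')$ is uniform on an interval of length at least one. Its density modulo one is therefore at most two. Since $\int_0^1|S\cap(S+t)|\,dt=s^2$, we get
$$\mathsf E\,|(S+\gamma\xi)\cap(S+\gamma\xi')|\le2s^2 .$$

Put $H=\sum_{\xi\in\mathcal D}\mathbf 1_{S+\gamma\xi}$. Then $\int H=qs$, and some $\gamma$ satisfies $\int H^2\le qs+2q^2s^2$. For this $\gamma$, the Cauchy–Schwarz inequality gives
$$\frac1{|S+\gamma\mathcal D|}\le\frac{\int H^2}{(\int H)^2}\le\frac1{q|S|}+2.\tag{9}$$

Start with the arc $S_0$ of length $2^{-B}$ centered at zero. Apply (9) $J$ times to obtain $\gamma_1,\dots,\gamma_J\in[0,\Gamma]$. The set $S_J=S_0+\sum_l\gamma_l\mathcal D$ satisfies
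$$1/|S_J|\le2^Bq^{-J}+2\sum_{i\ge0}q^{-i}\le5 .$$

Now take $4B$ independent uniform translates of $S_J$. They all miss a given point with probability at most $(4/5)^{4B}<2^{-B}$. Hence some shifts $t_1,\dots,t_{4B}\in[0,1)$ make the translates cover all $2^B$ multiples of $2^{-B}$ in the circle.

Every $r\in[-1,1]$ is within $2^{-B-1}$ of such a multiple. It is therefore within $2^{-B}$ of $t_i+p+\sum_l\gamma_l\xi_l$ for some $i$, some digits $\xi_l$ and some integer $p$. Necessarily $|p|\le3+J\Gamma\max_{\xi\in\mathcal D}|\xi|=O(B)$. Let $\Omega$ consist of these numbers $t_i+p$. ∎

### Proof of Lemma 3

*Step 1: an almost invariant group.* Write each broadcast of the scheme as a linear form in all the inputs. Let $\mathcal C$ be the finite set of coefficients of these forms.

Let $L_s\subset\mathbb R$ be the additive group generated by the products of at most $s$ elements of $\mathcal C$, including the empty product $1$. It is finitely generated and torsion-free, hence free. Its rank satisfies $1\le d_s\le(s+1)^{|\mathcal C|}$.

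The ranks are nondecreasing and grow at most polynomially, so $\inf_sd_{s+1}/d_s=1$. Fix $s$ such that
$$E':=\frac{d_s}{d_{s+1}}\min_v\frac{\ell R_v}{\nu_v}>E,$$
and fix bases of $L_s$ and $L_{s+1}$.

*Step 2: exact transmission.* Let $\mathcal B_Q$ be the set of elements of $L_s$ with coordinates in $\{0,\dots,Q-1\}$. If all inputs lie in $\mathcal B_Q$, then every broadcast lies in $L_{s+1}$. Its coordinates are fixed integer linear forms in the coordinates of the inputs. They are therefore bounded by $CQ$, with $C$ independent of $Q$.

Each broadcast can thus be sent exactly with
$$\beta=\lceil d_{s+1}\log(2CQ+1)\rceil$$
bits. In any $\tau$ consecutive steps, vertex $v$ can send at least $\tau R_v-1$ bits. So a *slot* of
$$\tau_0=\Big\lceil\max_v\frac{\nu_v\beta+1}{R_v}\Big\rceil$$
steps lets every vertex $v$ send $\nu_v$ such numbers.

As $Q\to\infty$, the ratio $\ell d_s\log Q/\tau_0$ tends to $E'$. Fix $Q\ge2$ for which this ratio exceeds $E$.

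*Step 3: the digits.* Let $\Theta$ be the set of real roots of the nonzero polynomials
$$\sum_{t<\ell}(p_t-p_t')X^t,\qquad p_t,p_t'\in\mathcal B_Q .$$
It is finite, and its elements are algebraic over the stated field. For $\theta\notin\Theta$, the set
$$\mathcal D=\Big\{\sum_{t<\ell}\theta^tp_t:\ p_t\in\mathcal B_Q\Big\}$$
has exactly $q=Q^{\ell d_s}$ elements. Thus $\log q/\tau_0>E$.

*Step 4: the solver.* Using Lemma 2, vertex $v$ approximates $r_v$ within $2^{-B}$ by $\omega_v+\sum_{l=1}^J\gamma_l\xi_{v,l}$. The vertices run the linear scheme $J$ times. In run $l$, the inputs of $v$ are the coefficients $p_t$ of $\xi_{v,l}$.

If the scheme has $P$ rounds, perform round $p$ of run $l$ in slot $l+p-1$. Vertex $v$ then sends at most $\nu_v$ numbers in each slot, and all runs finish within $J+P$ slots.

Next, relay the indices of all the $\omega_v$ to all vertices. This takes $O(\log B)$ steps. Each vertex can now compute, at itself and at its neighbors, the entries of
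$$\Delta=K^{-1}\omega+\sum_{l=1}^J\gamma_lK^{-1}\xi_l ,$$
where $\omega=(\omega_v)_v$ and $\xi_l=(\xi_{v,l})_v$. By construction, $\|K\Delta-r\|_\infty\le2^{-B}$.

The duration is at most $(\lceil B/\log q\rceil+P)\tau_0+O(\log B)$. Letting $B\to\infty$ gives $e(K)\ge\log q/\tau_0>E$. ∎

## APPENDIX III: PROOF OF THEOREM 2

We prove the stronger conclusion $e(K)>E$. The theorem then follows from (5).

(i) Let $\mathbb F$ be the field generated by the entries of $a$ and $A$. After reordering the vertices, $K_0$ is block diagonal. An unmatched agent $i$ contributes the block $a_i$. A matched pair $(i,j)$, with $\alpha=A_{ji}\ne0$, contributes
$$\begin{bmatrix}a_i&-\alpha\\-\alpha&0\end{bmatrix}.$$
So $K_0$ is invertible, and $\det(K_0+\theta K_1)$ is a nonzero polynomial in $\theta$ over $\mathbb F$. Exclude its roots. For other $\theta$, the matrix $K$ is invertible, which forces $A(\theta)$ to have rank $N$.

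We implement (6) as a linear scheme. Suppose that each vertex knows $z_{t-1}$ at itself and at its neighbors. Vertex $v$ can then compute $g_v=(u_t-K_1z_{t-1})_v$. The system $K_0z_t=g$ is solved in three rounds.

1. Each unmatched agent $i$ broadcasts $z_{i,t}=g_i/a_i$. Each matched agent $i$ broadcasts $g_i$.
2. Each node $j$, matched to $i$, computes $z_{i,t}=-g_j/\alpha$ and $z_{j,t}=(a_iz_{i,t}-g_i)/\alpha$. It broadcasts $z_{j,t}$.
3. Each matched agent $i$ computes $z_{i,t}=(g_i+\alpha z_{j,t})/a_i$. It broadcasts this number unless it is local.

Each vertex now knows $z_t$ at itself and at its neighbors. Vertex $v$ has broadcast $w_v$ numbers.

After $\ell$ such iterations, relay the $n$ entries of $z_{\ell-1}$ to all vertices. Since $\mathcal G$ is connected, it suffices for each vertex to broadcast each entry once. By (7), the scheme solves $(K,\theta)$.

The broadcasts do not depend on $\theta$, and their coefficients lie in $\mathbb F$. We may take $\nu_v=w_v\ell+n$. Choose $\ell$ so large that
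$$\min_v\frac{\ell R_v}{w_v\ell+n}>E .$$
Lemma 3 gives $e(K)>E$ outside a finite set of values of $\theta$, all algebraic over $\mathbb F$.

(ii) Let $K$ be the matrix (3) for $(a(\sigma),A)$, and put $\theta=\sqrt\sigma$. Let $S$ be diagonal, with entry $\theta$ at unmatched agents and $1$ elsewhere. Matched agents are local, so the unmatched edges are exactly the edges at unmatched agents. Hence
$$SKS=K_0+\theta K_1 .$$

Apply a $B$-solver for $SKS$ to the input $Sr/\|S\|_\infty$. If its output is $\Delta'$, put $\Delta=\|S\|_\infty S\Delta'$. Then
$$\|K\Delta-r\|_\infty\le\|S\|_\infty\|S^{-1}\|_\infty2^{-B}.$$
The constant factor does not affect the limit defining $e$, so $e(K)\ge e(SKS)$. Part (i) completes the proof, since $\sigma$ is algebraic over $\mathbb F$ whenever $\theta$ is. ∎

## APPENDIX IV: PROOF OF THEOREM 3

A *decomposition tree* of $\mathcal G$ is a tree whose leaves are the vertices of $\mathcal G$. Each tree vertex is placed at a vertex of $\mathcal G$, with each leaf placed at itself. Each tree edge is assigned a path in $\mathcal G$ joining the places of its ends. A tree edge $\eta$ splits the leaves into two sets, and $\operatorname{cut}(\eta)$ denotes the number of edges of $\mathcal G$ between them.

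Räcke [17] proved that there is a finitely supported distribution on decomposition trees such that, for every edge $\varepsilon$ of $\mathcal G$,
$$\mathsf E\sum_{\eta:\ \varepsilon\in\operatorname{path}(\eta)}\operatorname{cut}(\eta)=O(\log n).\tag{10}$$

Put $G=K^{-1}$. For a vertex set $\mathcal S$, multiplication by $K$ maps the kernel of the block $K[\mathcal S^c,\mathcal S]$ bijectively onto the kernel of $G[\mathcal S^c,\mathcal S]$. Here both kernels are viewed as spaces of vectors supported on $\mathcal S$. The two blocks therefore have the same rank. This rank is at most the number of edges between $\mathcal S$ and $\mathcal S^c$.

A single tree computes $Gu$ as follows. Consider a directed tree edge $\eta$, and let $\mathcal S$ be the set of leaves behind it. Across $\eta$, send the coordinates of $G[\mathcal S^c,\mathcal S]u_{\mathcal S}$ in a fixed basis of the range of that block. This takes at most $\operatorname{cut}(\eta)$ numbers, which are relayed along the assigned path.

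A leaf computes its outgoing vector directly. At an inner tree vertex, the outgoing vector is the sum of the restrictions to $\mathcal S^c$ of the vectors arriving on the other edges. So one pass toward a root and one pass back compute all messages. Leaf $v$ adds $G_{vv}u_v$ to what it receives, obtains $(Gu)_v$, and broadcasts it.

For large $\ell$, divide the input vectors $u_0,\dots,u_{\ell-1}$ among the trees so that a tree of probability $p$ receives at most $2p\ell$ of them. By (10), the resulting linear scheme has
$$\nu_v=O(\ell\deg(v)\log n).$$
It computes each $Gu_t$ separately, so it solves $(K,\theta)$ for every $\theta$. Choose $\theta\notin\Theta$ in Lemma 3 and apply (5). ∎

## APPENDIX V: PROOF OF THEOREM 4

The coefficients with graph $\mathcal G$, negative curvatures and full row rank form an open subset of a Euclidean space. Identify each such point with its matrix (3).

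For each $K$ with $e(K)>E$, take $\delta(K)$ from Lemma 1 and form the open ball
$$\{K':\|K'-K\|_\infty<\delta(K)\}.$$
Let $\mathcal O$ be the union of these balls, and let $\mathcal N$ be its complement. By Appendix III and the discussion after Theorem 2, $\mathcal O$ contains every algebraically independent coefficient vector. So $\mathcal N$ is relatively closed and null. If all matched agents are local, part (ii) of Appendix III likewise shows that its section at each $A$ is null.

Countably many of the balls cover $\mathcal O$. Enumerate all triples $(K,y^0,\rho)$ in which $K$ is the center of one of these balls, $y^0$ is a rational vector, and $\rho>0$ is rational.

The vertices test the triples in order. Condition (4) splits by rows, and vertex $v$ can check row $v$ using its private information. The $n$ one-bit answers are relayed to all vertices in finite time. At the first triple accepted by everyone, the vertices start the protocol of Lemma 1.

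Suppose that $DF(y^*)\in\mathcal O$. Then $DF(y^*)$ lies in one of the chosen balls, with center $K$. By continuity, $DF$ stays in that ball on a neighborhood of $y^*$. Choose a small rational $\rho$, and then a rational $y^0$ sufficiently close to $y^*$. This triple satisfies (4), so the search ends in finite time.

Whichever triple is accepted, Lemma 1 gives convergence to a zero of $F$ with error $O(2^{-Ek})$. Strict concavity and the full row rank of $A$ make $y^*$ the only zero. ∎
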